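# Almost Global Cluster Synchronization of Kuramoto Oscillators via Centered Mean-phase Feedback and Pacemakers

Claude

*Autonomous unpublished manuscript*

**Abstract**—A controller that is to restore a pattern of synchronized clusters cannot expect the network to start near that pattern. However, the known gain condition for mean-phase feedback control of Kuramoto oscillators is local, and it contains a factor proportional to the size of the largest cluster. This paper gives almost global conditions in which no size appears. We consider external equitable partitions with identical natural frequencies in each cluster, and write $d$ for the largest weighted degree. First, we prove that feedback gains of at least $40d$, uniform in each cluster, yield exponential cluster synchronization from almost all initial phases. This requires that each mean phase be centered, that is, initialized at an intrinsic mean on the circle. Second, we prove almost global cluster synchronization for pacemaker weights larger than $2d$, where the constant $2$ is optimal. Then, we extend the feedback result to phase cohesiveness for arbitrary partitions and frequencies. Examples show that the centering cannot be omitted and that $40$ cannot be replaced by a number below $2$.

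## I. Introduction

Networks of phase oscillators describe synchronization in power grids, biological rhythms, and neural populations [1]. In neural applications, the desired behavior is often *cluster synchronization*, in which groups of oscillators are coherent internally but need not agree with one another. A pathological state may be far from such a pattern. It therefore matters from which initial phases a controller can recover it.

For Kuramoto oscillators, the invariance of a cluster pattern was characterized in [2]. The work [3] obtained local stability conditions by a perturbation analysis, and [4] did so by averaging. In [5], regions of attraction were estimated for the weaker property of phase cohesiveness. On the control side, a pacemaker was used for full synchronization in [6], and vibrational inputs were designed for cluster synchronization in [7].

The closest work is that of Kokubo, Kato, and Ishii [8], who proposed feeding back the mean phase of each cluster. Their main result [8, Theorem 5] gives a gain above which the cluster synchronization manifold is locally exponentially stable. They obtained a local result for pacemakers as well. Their simulations converge from random phases on the whole circle, which these theorems do not cover. Moreover, their gain bound multiplies the inter-cluster degree by $2(N_{\max}-1)$, where $N_{\max}$ is the largest cluster size.

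Convergence from almost all initial phases is known in other settings. It holds for identical oscillators on dense graphs (see, e.g., [9], [10]), where the dynamics is a gradient flow. For a given time-varying network, it can sometimes be certified by computing a Lyapunov density [11]. For all-to-all coupling, [12] proved generic phase locking above a coupling strength that depends on the initial phases, and [13] obtained a size-independent almost global result for the Winfree model. These results do not cover controlled clusters on a general graph, which may keep drifting relative to each other.

In this paper, we make the stabilization results of [8] almost global, under the same assumption on frequencies and weights (Assumption 1). Let $d$ be the largest weighted degree. Our main result, Theorem 10, shows that cluster-wise uniform gains $g_k\ge 40d$ give exponential cluster synchronization from almost all initial phases. The number of clusters, their sizes, and their frequencies are arbitrary. The feedback law is that of [8]. However, an arithmetic mean of angles depends on the real numbers chosen to represent them, and we require the representatives of least variance at time zero. Without such a requirement, no size-independent gain suffices. For pacemakers, Theorem 11 gives the optimal constant $2$ in place of $40$.

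The main difficulty is that the mean phase can drift away from the bulk of its cluster, which weakens or reverses the feedback. We limit this drift by a convex functional attached to a moving barrier. The functional is motivated by the half-angle transformation of Watanabe and Strogatz [15]. To show that the exceptional initial phases have measure zero, we use elementary forms of the uniqueness arguments for exponential dichotomies [16].

Section II formulates the problem and discusses local stability. Sections III and IV treat mean-phase feedback and pacemakers, and Section V treats phase cohesiveness. Section VI compares the conditions, Section VII shows their limits through examples, and Section VIII concludes.

*Notations*: We write $\mathbb T^n=\mathbb R^n/2\pi\mathbb Z^n$, and $|x|_{\mathbb S}$ is the distance from $x\in\mathbb R$ to $2\pi\mathbb Z$. The Euclidean norm is $\|\cdot\|$. For $x\in\mathbb R^N$ and a scalar function $f$, let $\langle f(x)\rangle:=N^{-1}\sum_i f(x_i)$. The second smallest eigenvalue of a Laplacian $L$ is $\lambda_2(L)$. A null set is a set of Lebesgue measure zero.

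## II. Preliminaries

This section specifies the controlled network and the initialization of the mean phases. It also recalls the local condition that serves as our point of comparison.

### A. Problem Setup

Take an undirected graph on $\{1,\dots,n\}$ with at least one edge, with weights $a_{ij}=a_{ji}\ge0$ and $a_{ii}=0$. Let $\Pi=\{\mathcal C_1,\dots,\mathcal C_m\}$ be a partition into clusters of sizes $N_k\ge2$. We use the weighted degrees
$$
d_k:=\max_{i\in\mathcal C_k}\sum_{j}a_{ij},\qquad d:=\max_k d_k,\qquad d_{\mathrm{inter},k}:=\max_{i\in\mathcal C_k}\sum_{j\notin\mathcal C_k}a_{ij}.
$$
With one gain $g_k$ per cluster, the feedback system of [8] is
$$
\dot\theta_i=\omega_i+\sum_{j=1}^n a_{ij}\sin(\theta_j-\theta_i)+g_k\sin(\theta_{\mathrm{av},k}-\theta_i),\qquad i\in\mathcal C_k, \tag{1}
$$
where $\theta_{\mathrm{av},k}:=N_k^{-1}\sum_{i\in\mathcal C_k}\theta_i$. We regard (1) as an equation on $\mathbb R^n$. Its vector field is smooth and bounded, so it generates a complete flow.

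The synchronization error and the cluster synchronization manifold are
$$
V(\theta):=\max_k\max_{i,j\in\mathcal C_k}|\theta_i-\theta_j|_{\mathbb S},\qquad \mathcal S_\Pi:=\{\theta\mid V(\theta)=0\}.
$$
The following standard assumption [2], [3], [8] makes $\mathcal S_\Pi$ invariant.

**Assumption 1.** (i) All nodes of $\mathcal C_k$ have the same natural frequency $\Omega_k$. (ii) The partition is external equitable: for $k\ne l$, the sum $\sum_{h\in\mathcal C_l}a_{ih}$ is the same for all $i\in\mathcal C_k$.

Define the error vector $u=P\theta$ by $u_i:=\theta_i-\theta_{\mathrm{av},k}$ for $i\in\mathcal C_k$. The matrix $P$ is an orthogonal projection, and
$$
\operatorname{dist}(\theta,\mathcal S_\Pi)=\min_{\nu\in\mathbb Z^n}\|P(\theta+2\pi\nu)\|.
$$

Adding $2\pi$ to one phase changes $\theta_{\mathrm{av},k}$ by $2\pi/N_k$. Hence, any implementation of (1) must choose representatives of the initial phases. This matters even locally: if a synchronized pair is represented as $(0,2\pi)$, its mean is antipodal and the feedback is repulsive. We make the following choice.

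**Definition 2.** A state $\theta\in\mathbb R^n$ is *centered* if $\|P\theta\|=\operatorname{dist}(\theta,\mathcal S_\Pi)$. A solution is centered if its initial state is.

Every point of $\mathbb T^n$ has a centered representative, so centering places no restriction on the physical phases. It sets $\theta_{\mathrm{av},k}(0)$ to an intrinsic mean of the cluster on the circle, which is computable in linear time after sorting [14]. Near $\mathcal S_\Pi$, this is the choice implicit in the linearization of [8]. Centering is performed only once, at $t=0$.

### B. Reformulation to Error Dynamics

As in [8], we measure the failure of Assumption 1 by
$$
\Delta\omega_k:=\max_{i,j\in\mathcal C_k}|\omega_i-\omega_j|,\qquad
\epsilon_k:=\sum_{l\ne k}\max_{i,j\in\mathcal C_k}\Big|\sum_{h\in\mathcal C_l}(a_{ih}-a_{jh})\Big|.
$$
Our lemmas will need only the gain condition
$$
g_k\ge 40d+20\Delta\omega_k,\qquad k=1,\dots,m. \tag{2}
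$$

Fix a cluster and write $N=N_k$. Let $\Omega_k$ be the midpoint of the range of its frequencies, and set
$$
\eta_i:=\frac1{g_k}\Big(\omega_i-\Omega_k+\sum_j a_{ij}\sin(\theta_j-\theta_i)\Big).
$$
Under (2), with time measured in units of $1/g_k$, the $N$ errors of this cluster satisfy
$$
\dot u_i=W-\sin u_i+\eta_i,\qquad W:=\langle\sin u\rangle-\langle\eta\rangle,\qquad \langle u\rangle=0,\qquad |\eta_i|\le\tfrac1{40}. \tag{3}
$$
Thus the network acts on the cluster as a bounded continuous disturbance.

### C. Local Stability of the Cluster Synchronization Manifold

**Definition 3.** The manifold $\mathcal S_\Pi$ is *locally exponentially stable* for (1) if, for some $C,\lambda,\delta>0$, all centered solutions starting within distance $\delta$ of it satisfy $\operatorname{dist}(\theta(t),\mathcal S_\Pi)\le Ce^{-\lambda t}\operatorname{dist}(\theta(0),\mathcal S_\Pi)$ for $t\ge0$.

Let $L_k$ be the Laplacian of the subgraph induced by $\mathcal C_k$. For connected clusters under Assumption 1, [8, Theorem 5] gives local exponential stability when
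$$
g_k>2(N_{\max}-1)\,d_{\mathrm{inter},k}+\tfrac12\lambda_{\max}(J_k+J_k^{\mathrm T}),\qquad k=1,\dots,m. \tag{4}
$$
Here $J_k$ represents $-L_k$ in the phase differences along a spanning tree. Since $-\lambda_2(L_k)$ is an eigenvalue of $J_k$, the last term in (4) is at least $-\lambda_2(L_k)$. The following standard energy estimate therefore applies whenever (4) holds. We include it to supply the local part of our main theorem.

**Proposition 4.** Under Assumption 1, $\mathcal S_\Pi$ is locally exponentially stable for (1) if $g_k>2d_{\mathrm{inter},k}-\lambda_2(L_k)$ for every $k$.

*Proof.* Let $F$ be the vector field of (1), and let $\bar\theta:=\theta-u$. Assumption 1 gives $PF(\bar\theta)=0$. Since $F$ has bounded second derivatives, we have, uniformly in $\bar\theta$,
$$
\tfrac12\tfrac{\mathrm d}{\mathrm dt}\|u\|^2=-\sum_k g_k\sum_{i\in\mathcal C_k}u_i^2-\sum_{i<j}a_{ij}\cos(\bar\theta_i-\bar\theta_j)(u_i-u_j)^2+O(\|u\|^3).
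$$
On intra-cluster edges, the cosine equals $1$. On the other edges, use $\cos\ge-1$ and $(u_i-u_j)^2\le2u_i^2+2u_j^2$. The quadratic part is then at most
$$
-\sum_k\big(g_k+\lambda_2(L_k)-2d_{\mathrm{inter},k}\big)\sum_{i\in\mathcal C_k}u_i^2 .
$$
Hence $\|u\|$ decays exponentially if it is small initially. It bounds $\operatorname{dist}(\theta,\mathcal S_\Pi)$ at all times and equals it at $t=0$. ∎

## III. Stabilization by Mean-phase Feedback Control

We first analyze a single cluster. We show that each oscillator settles near the mean phase or near its antipode, and that few do the latter. We then return to the network and show that, for almost all initial phases, none does.

### A. Behavior of a Cluster under Mean-phase Feedback

The first lemma says that a centered cluster is no more spread out than the uniform distribution. Related restrictions near the antipode of an intrinsic mean appear in [14].

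**Lemma 5.** Let $u\in\mathbb R^N$ be the error vector of one cluster at a centered state.

(i) We have $|u_i|\le\pi(1-1/N)$ for all $i$. For $s\in[0,\pi]$, at most $sN/\pi$ entries satisfy $u_i\ge\pi-s$, and at most $sN/\pi$ satisfy $u_i\le-\pi+s$.

(ii) Every continuous convex $f$ on $[-\pi,\pi]$ satisfies $\langle f(u)\rangle\le\frac1{2\pi}\int_{-\pi}^{\pi}f(x)\,\mathrm dx$.

*Proof.* Subtracting $2\pi$ from the phases in a set $Q$ of $p$ nodes changes $\|u\|^2$ by $-4\pi\sum_{i\in Q}u_i+4\pi^2p(1-p/N)$. This change is nonnegative, and so is the change caused by adding $2\pi$. Thus
$$
\Big|\sum_{i\in Q}u_i\Big|\le\pi p\,(1-p/N), \tag{5}
$$
which gives (i).

The right-hand side of (5) equals $\rho_1+\dots+\rho_p$, where $\rho_j:=\pi-(2j-1)\pi/N$. Both $u$ and $\rho$ sum to zero, so $\rho$ majorizes $u$. By Karamata's inequality [17], majorization implies $\langle f(u)\rangle\le\langle f(\rho)\rangle$ for convex $f$. The $\rho_j$ are the midpoints of $N$ equal subintervals of $[-\pi,\pi]$. Jensen's inequality on each subinterval now gives (ii). ∎

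Next, we define a barrier. Along a solution of (3), let $w$ solve
$$
\dot w=W-\tfrac1{40}+\sin w,\qquad w(0)=\tfrac\pi8. \tag{6}
$$
Then $w-\pi$ moves like an oscillator in (3) that starts at $-7\pi/8$ and always receives the most negative disturbance. The key step is that this oscillator escapes from the antipode $-\pi$.

**Lemma 6.** For a centered solution of (3), there is a finite time $t_1$ such that $w(t_1)=1.2$ and $w>0$ on $[0,t_1]$.

*Proof.* Define
$$
\chi(y):=\begin{cases}y,& y\le0,\\ \tfrac13y+\tfrac43\tan\tfrac y2,&0\le y<\pi.\end{cases}
$$
This function is increasing, convex, and continuously differentiable, and $\chi(y)\ge y$. We first show that
$$
\chi'(y)\Big(\sin(w+y)+\sin w-\tfrac1{20}\Big)-(w+y)\cos w\ge\tfrac1{200} \tag{7}
$$
for all numbers $w\in[0.099,1.2]$ and $y\le7\pi/8$.

Suppose $y\le0$. The function $x\mapsto\sin x-x\cos w$ attains its minimum over $x\le w$ at $x=-w$. Hence the left-hand side of (7) is at least $w\cos w-1/20$. This expression is concave in $w$ and exceeds $0.04$ at both endpoints.

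Suppose $0\le y\le7\pi/8$, and let $\tau:=\tan(y/2)\in[0,5.1]$. Then
$$
\chi'(y)=1+\tfrac23\tau^2,\qquad \sin(w+y)+\sin w=\frac{2(\tau\cos w+\sin w)}{1+\tau^2}.
$$
The left-hand side of (7) therefore equals
$$
H\cos w+K\sin w+(\sin w-w\cos w)-\tfrac1{20}-\tfrac{\tau^2}{30},
$$
where
$$
K:=\frac13+\frac2{3(1+\tau^2)},\qquad H:=(1+K)\tau-2\arctan\tau .
$$
We have $\sin w\ge w\cos w$. Moreover, $K$ is positive and decreasing in $\tau$, while $H(0)=0$ and $H'=\frac{4\tau^4}{3(1+\tau^2)^2}\ge0$. Thus $H\cos w+K\sin w$ is concave in $w$. Evaluating at the two endpoints shows that it is at least
$$
R:=\min\{0.99H+0.098K,\ 0.36H+0.93K\}.
$$
On each interval below, bound $H$ by its value at the left endpoint, and $K$ and $\tau^2$ by their values at the right endpoint.

| $\tau$ | $[0,0.7]$ | $[0.7,1]$ | $[1,1.5]$ | $[1.5,3]$ | $[3,5.1]$ |
|---|---|---|---|---|---|
| $H\ge$ | 0 | 0.025 | 0.095 | 0.34 | 1.7 |
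| $K\ge$ | 0.78 | 0.66 | 0.53 | 0.4 | 0.35 |
| $R\ge$ | 0.076 | 0.089 | 0.145 | 0.375 | 0.937 |
| $\frac1{20}+\frac{\tau^2}{30}\le$ | 0.067 | 0.084 | 0.125 | 0.35 | 0.917 |

The last two rows differ by at least $1/200$, which proves (7).

We now turn to the dynamics. Let $[0,t_1)$ be the maximal interval on which $0.099<w<1.2$, and put $y_i:=u_i-w$. From (3) and (6),
$$
\dot y_i\le-\sin(w+y_i)-\sin w+\tfrac1{20}. \tag{8}
$$
Lemma 5 (i) gives $y_i(0)<7\pi/8$. At $y_i=7\pi/8$, the right-hand side of (8) is at most $-0.36\sin(\pi/8)+1/20<0$. Thus $y_i<7\pi/8$ on $[0,t_1)$.

Let $X:=\langle\chi(y)\rangle$. By (7), (8), and $\langle w+y\rangle=\langle u\rangle=0$, we have $\dot X\le-1/200$ on this interval. Lemma 5 (ii) gives
$$
X(0)\le\frac1{2\pi}\int_{-9\pi/8}^{7\pi/8}\chi(y)\,\mathrm dy=-\frac{97\pi}{384}-\frac4{3\pi}\ln\sin\frac\pi{16}=-0.09996\ldots
$$
Since $X\ge\langle y\rangle=-w$, it follows that $w(t)\ge0.0999+t/200$ on $[0,t_1)$. Hence $t_1$ is finite and $w(t_1)=1.2$. ∎

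Let $\beta:=\arccos0.65\approx0.863$. For $\nu\in\mathbb Z$, define $I_\nu:=[\nu\pi-\beta,\nu\pi+\beta]$. Even indices correspond to the mean phase and odd indices to its antipode.

**Lemma 7.** For a centered solution of (3), there are integers $\nu_i$ such that $u_i(t)\in I_{\nu_i}$ for all large $t$. At most $N/8$ of them are odd. If $|u_i(0)|\le7\pi/8$, then $\nu_i=0$.

*Proof.* We begin by bounding $\langle\sin u\rangle$. Let $\hat u_i:=u_i+2\pi$ if $u_i(0)<-7\pi/8$, and $\hat u_i:=u_i$ otherwise. Lemma 5 (i) gives $\langle\hat u\rangle\le\pi/4$. The scalar comparison principle gives $\hat u_i\ge w-\pi$ for all $t\ge0$.

We use the two inequalities
$$
\sin x\le\tfrac29(x+\pi)\quad(x\ge-\pi),\qquad \sin x\le\tfrac1{\sqrt2}\big(1+x-\tfrac\pi4\big)\quad(x\ge-\tfrac\pi2).
$$
The first is clear for $x\le0$. For $x\ge0$, the maximum of $\sin x-2x/9$ is attained at $\arccos(2/9)$ and is below $0.68<2\pi/9$. The right-hand side of the second is the tangent at $\pi/4$. It dominates the sine on $[0,\pi]$ by concavity, and it exceeds $1$ beyond $\pi$. On $[-\pi/2,0]$, the sine is convex and the inequality holds at both endpoints. Averaging these inequalities at $x=\hat u_i$ yields
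$$
w\ge0\ \Rightarrow\ \langle\sin u\rangle\le\tfrac{5\pi}{18},\qquad w\ge\tfrac\pi2\ \Rightarrow\ \langle\sin u\rangle\le\tfrac1{\sqrt2}. \tag{9}
$$

The vector $-u$ is a centered solution of (3) with disturbance $-\eta$. Let $\tilde w$ be its barrier, for which (9) bounds $-\langle\sin u\rangle$. Up to the first time that $w$ or $\tilde w$ vanishes, we have
$$
|W|+\tfrac1{40}\le\tfrac{5\pi}{18}+\tfrac1{20}<0.93<\sin1.2. \tag{10}
$$
While (10) holds, each barrier has derivative at least $0.002$ whenever it lies in $[1.2,\pi/2]$. By Lemma 6, each reaches $1.2$ before it can vanish. Hence neither vanishes, (10) holds for all $t\ge0$, and $w,\tilde w\ge\pi/2$ for all large $t$.

By (9), for large $t$,
$$
|W+\eta_i|\le\tfrac1{\sqrt2}+\tfrac1{20}<\sin\beta-0.002 .
$$
Between two consecutive intervals $I_\nu$, and at their endpoints, $u_i$ then moves toward the even interval with speed at least $0.002$. It therefore stays in one interval $I_{\nu_i}$ eventually. If $|u_i(0)|\le7\pi/8$, then $w-\pi\le u_i\le\pi-\tilde w$. In that case $|u_i|\le\pi/2$ for large $t$, so $\nu_i=0$.

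It remains to count the odd indices. By (10), the interval $[-\pi+1.2,\pi-1.2]$ and its translates by $2\pi\mathbb Z$ are forward invariant for each $u_i$. They are disjoint from the odd intervals. Thus, if $\nu_i$ is odd, then $x_i:=u_i-\nu_i\pi$ satisfies $|x_i|<1.2$ for all $t\ge0$. In particular, $\nu_i=\pm1$ has the sign of $u_i(0)$.

For two such nodes, $e:=x_i-x_j$ obeys
$$
\dot e=\sin x_i-\sin x_j+\eta_i-\eta_j\ge0.36e-\tfrac1{20}\qquad\text{whenever }e\ge0 .
$$
Since $e$ is bounded, and the two nodes can be interchanged, $|e(0)|\le1/7.2<\pi/16$. There are two cases.

- If both signs occur among the odd $\nu_i$, then the corresponding $x_i(0)$ take both signs. All these nodes then satisfy $|u_i(0)|>15\pi/16$, so there are at most $2\cdot N/16$ of them by Lemma 5 (i).
- Otherwise, they all satisfy $u_i(0)>7\pi/8$, or they all satisfy $u_i(0)<-7\pi/8$. Lemma 5 (i) again gives at most $N/8$. ∎

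### B. Design of Almost Globally Stabilizing Gains

We return to the whole network and the original time scale. For $\nu\in\mathbb Z^n$, let $Z_\nu\subset\mathbb R^n$ be the closed set of initial states of (1), centered or not, for which $u_i(t)\in I_{\nu_i}$ for all $i$ and all $t\ge0$.

**Lemma 8.** Let (2) hold. Suppose that $A:=\{i\mid\nu_i\text{ is odd}\}$ is nonempty and that $|A\cap\mathcal C_k|\le N_k/8$ for every $k$. Then $Z_\nu$ is a null set.

*Proof.* By Fubini's theorem, it suffices to show that two points of $Z_\nu$ with the same coordinates outside $A$ are equal. Suppose they differ, and let $\theta,\tilde\theta$ be the corresponding solutions.

The vector field is bounded, so $z(t):=e^{-7dt}(\theta(t)-\tilde\theta(t))$ tends to zero. After multiplying $z$ by a nonzero constant, we may assume that $|z_j(t)|\le1$ for all $j$ and $t\ge0$, and that $z_i(t_0)=1$ for some $i$ and $t_0$. Let $\mathcal C_k$ be the cluster of $i$, and let $\bar z$ be the mean of $z$ over $\mathcal C_k$. For $j\in\mathcal C_k$, the mean value theorem gives
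$$
\dot z_j=-7d\,z_j-g_kc_j\,(z_j-\bar z)+r_j,\qquad |r_j|\le d\,(|z_j|+1). \tag{11}
$$
Here $r_j$ comes from the network coupling, and $c_j(t)$ is the cosine of a point of $I_{\nu_j}$. Thus $c_j\in[0.65,1]$ for $j\notin A$, and $c_j\in[-1,-0.65]$ for $j\in A$.

If $i\notin A$, then $z_i(0)=0$, so $t_0>0$ and $\dot z_i(t_0)=0$. But (11) gives $\dot z_i(t_0)\le-5d$. Hence $i\in A$.

Let $b\in[0,1]$ be the supremum of $z_j(t)$ over $j\in\mathcal C_k\setminus A$ and $t\ge0$. Then $\bar z\le b+(1-b)/8$ at all times. At $t_0$, (11) yields
$$
0\ge\dot z_i\ge-9d+0.65\cdot\tfrac78\,g_k(1-b).
$$
Therefore $g_k(1-b)\le16d$, and $g_k\ge40d$ implies $b\ge0.6$. Consequently, $b$ is attained by some $j\in\mathcal C_k\setminus A$ at a positive time. At that time,
$$
0=\dot z_j\le-7db+\tfrac18g_k(1-b)+d(b+1)\le(3-6b)\,d<0,
$$
a contradiction. ∎

When no oscillator remains near an antipode, we can use the largest phase difference as a Lyapunov function, following [5], [8]. Let
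$$
g_{\min}:=\min_kg_k,\qquad V_\infty:=\max_k\frac{\Delta\omega_k+\epsilon_k}{0.6\,g_k}.
$$

**Lemma 9.** Let (2) hold. Suppose that a solution of (1) satisfies $u_i(t)\in I_{\nu_i}$ for all $i$ and $t\ge T$, with every $\nu_i$ even. Then
$$
V(\theta(t))\le V_\infty+\pi e^{-0.6\,g_{\min}(t-T)},\qquad t\ge T. \tag{12}
$$

*Proof.* Let $\vartheta_i:=\theta_i-\nu_i\pi$. These numbers represent the same phases, and within a cluster they differ by at most $2\beta<\pi$. Hence $V$ is the largest intra-cluster difference $\vartheta_i-\vartheta_j$. Its upper Dini derivative is the largest derivative among the pairs attaining it.

Take such a pair $i,j\in\mathcal C_k$. In $\dot\vartheta_i-\dot\vartheta_j$, the frequencies contribute at most $\Delta\omega_k$, and the feedback contributes at most $-0.65g_kV$. The intra-cluster edges contribute at most zero, because $\vartheta_i$ is the largest and $\vartheta_j$ the smallest phase of the cluster.

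For $l\ne k$, all numbers $\sin(\vartheta_h-\vartheta_p)$ with $h\in\mathcal C_l$ and $p\in\mathcal C_k$ lie in an interval $[\sigma-V,\sigma+V]$ with $|\sigma|\le1$. With $s_p:=\sum_{h\in\mathcal C_l}a_{ph}$, the edges to $\mathcal C_l$ contribute at most
$$
s_i(\sigma+V)-s_j(\sigma-V)\le|s_i-s_j|+(s_i+s_j)V .
$$
The sum over $l$ is at most $\epsilon_k+2dV$. Since $2d\le0.05g_k$, we obtain
$$
\dot\vartheta_i-\dot\vartheta_j\le\Delta\omega_k+\epsilon_k-0.6g_kV\le-0.6g_k(V-V_\infty).
$$
Thus $\mathrm D^+V\le-0.6g_{\min}(V-V_\infty)$ whenever $V\ge V_\infty$, which gives (12). ∎

These lemmas combine into the main result.

**Theorem 10.** Let the network (1) satisfy Assumption 1, and choose the gains so that
$$
g_k\ge40d,\qquad k=1,\dots,m. \tag{13}
$$
Then the following hold.

1. The manifold $\mathcal S_\Pi$ is locally exponentially stable.
2. There is a null set $\mathcal N\subset\mathbb T^n$ such that every centered solution with initial phases outside $\mathcal N$ satisfies, for some $T\ge0$ depending on the solution,
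$$
V(\theta(t))\le\pi e^{-0.6\,g_{\min}(t-T)},\qquad t\ge T. \tag{14}
$$
3. Every centered solution with $\|u(0)\|_\infty\le7\pi/8$ satisfies (14) for some $T$. This includes all centered solutions if no cluster has more than eight nodes.

*Proof.* Part 1 follows from Proposition 4. Under Assumption 1, condition (13) is (2), and $V_\infty=0$.

Let $\Phi_t$ be the flow of (1). Let $\mathcal N$ be the image in $\mathbb T^n$ of the union of the sets $\Phi_T^{-1}(Z_\nu)$, over all positive integers $T$ and all $\nu$ satisfying the hypotheses of Lemma 8. The union is countable, and each $\Phi_T$ is a diffeomorphism. Hence $\mathcal N$ is null.

For a centered solution, apply Lemma 7 to every cluster. This gives an integer $T$ and a vector $\nu$ with $\theta(T)\in Z_\nu$, where $\nu$ has at most $N_k/8$ odd entries in $\mathcal C_k$. If the initial phases are outside $\mathcal N$, no entry is odd. Lemma 9 then proves part 2.

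If $\|u(0)\|_\infty\le7\pi/8$, then Lemma 7 gives $\nu=0$, and Lemma 9 applies again. By Lemma 5 (i), this bound on $u(0)$ is automatic when all $N_k\le8$. ∎

Theorem 10 requires no knowledge of the cluster frequencies. The only network parameter needed for the design is an upper bound on the weighted degrees.

## IV. Stabilization by Pacemakers

We next consider the feedforward method of [8]. Its reference phases do not depend on the state, so no centering is needed.

### A. Pacemakers

Cluster $\mathcal C_k$ receives the signal $\phi_k(t)=\phi_k(0)+\Omega_kt$ with weight $v_k$:
$$
\dot\theta_i=\Omega_k+\sum_{j=1}^na_{ij}\sin(\theta_j-\theta_i)+v_k\sin(\phi_k-\theta_i),\qquad i\in\mathcal C_k. \tag{15}
$$
We write $\xi_i:=\theta_i-\phi_k$ for $i\in\mathcal C_k$.

### B. Design of Almost Globally Stabilizing Weights

The result in [8, Theorem 7] concerns initial phases with $|\xi_i(0)|\le\arcsin(d_{\mathrm{inter},k}/v_k)$, and its condition contains the size factor of (4). The next theorem removes both features, at the price of using total degrees. Its constant comes from a change of coordinates that makes the Jacobian diagonally dominant.

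**Theorem 11.** Let the network (15) satisfy Assumption 1, and choose $v_k>2d_k$ for every $k$. Put $\lambda:=\min_k(v_k-2d_k)$, and fix any $\phi(0)$. Then $V(\theta(t))=O(e^{-\lambda t})$ for almost all $\theta(0)\in\mathbb T^n$, including all those with $\|\xi(0)\|_\infty\le5\pi/6$.

*Proof.* We have $|\dot\xi_i+v_k\sin\xi_i|\le d_k<v_k/2$. As in Lemma 7, each solution therefore stays, from some integer time $T$ on, in a box
$$
B_\nu:=\{\xi\mid|\xi_i-\nu_i\pi|\le\pi/6\text{ for all }i\},\qquad\nu\in\mathbb Z^n .
$$
The box $B_0$ is forward invariant, and it is reached whenever $\|\xi(0)\|_\infty\le5\pi/6$.

On $B_\nu$, use the coordinates $h_i:=\operatorname{artanh}(\sin\xi_i)$, which range over a cube. Since $\mathrm dh_i/\mathrm d\xi_i=1/\cos\xi_i$,
$$
\dot h_i=\sum_ja_{ij}\sin(\theta_j-\phi_k)-\Big(v_k+\sum_ja_{ij}\cos(\theta_j-\phi_k)\Big)\tan\xi_i .
$$
The Jacobian $M$ with respect to $h$ has entries
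$$
M_{ii}=-\frac{v_k+\sum_ja_{ij}\cos(\theta_j-\phi_k)}{\cos\xi_i},\qquad M_{ij}=\frac{a_{ij}\cos(\theta_j-\theta_i)\cos\xi_j}{\cos\xi_i}\quad(j\ne i).
$$
Consequently,
$$
(-1)^{\nu_i+1}M_{ii}-\sum_{j\ne i}|M_{ij}|\ge\frac{v_k-2d_k}{|\cos\xi_i|}\ge\lambda. \tag{16}
$$
Let $y=h-\tilde h$ be the difference of two solutions that stay in $B_\nu$ for $t\ge T$. It is bounded and satisfies $\dot y=\bar M(t)y$, where $\bar M$ is the average of $M$ over the segment between them. The left-hand side of (16) is at least $\lambda$ for $\bar M$ as well.

Suppose that some $\nu_i$ is odd, and that $y_i(T)=0$ whenever $\nu_i$ is even. If $y\not\equiv0$, then $e^{-\lambda t/2}|y_i(t)|$ attains a positive maximum over $i$ and $t\ge T$, say at $(i,t_0)$. If $\nu_i$ is odd, (16) makes its derivative positive there. If $\nu_i$ is even, then $t_0>T$, and (16) makes the derivative negative. Both are impossible, so $y\equiv0$. By Fubini's theorem, the closed set of states at time $T$ whose solutions remain in $B_\nu$ is null. Pulling back to time zero and taking the union over $T$ and $\nu$, we conclude that almost every solution has only even indices.

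For such a solution, we may take $\nu=0$ by periodicity. Then (16) gives $\mathrm D^+\|y\|_\infty\le-\lambda\|y\|_\infty$. Compare it with the solution satisfying $\xi(T)=0$. That solution stays in $B_0$, and it stays in $\mathcal S_\Pi$ by Assumption 1. The claim follows. ∎

## V. Cluster Phase Cohesiveness

Without Assumption 1, exact synchronization cannot be expected in general. One asks instead that $V$ eventually stay below a prescribed level. The feedback result in [8, Theorem 8] ensures this when each cluster starts in an arc shorter than $\pi$. Since our lemmas do not use Assumption 1, they give an almost global counterpart.

**Theorem 12.** In (1), let the frequencies and the partition be arbitrary. Given $\psi>0$, choose gains satisfying (2) and
$$
g_k>\frac{\Delta\omega_k+\epsilon_k}{0.6\,\psi},\qquad k=1,\dots,m.
$$
Then, for almost all initial phases in $\mathbb T^n$, every centered solution satisfies (12) for some $T$. In particular, $V(\theta(t))<\psi$ for all large $t$.

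*Proof.* The construction of $\mathcal N$ in the proof of Theorem 10 uses only (2). Outside $\mathcal N$, Lemma 9 applies, and the additional condition gives $V_\infty<\psi$. ∎

## VI. Discussion

We compare (13) with the local condition (4). Since $\lambda_2(L_k)\le2d$, condition (4) implies (13) whenever
$$
(N_{\max}-1)\,d_{\mathrm{inter},k}\ge21d\qquad\text{for all }k.
$$
This happens for large clusters whose inter-cluster degrees are a fixed fraction of $d$. For such networks, Theorem 10 gives a stronger conclusion than [8, Theorem 5] under a weaker gain condition. For small or weakly interconnected clusters, (13) can demand more than (4). Some increase is unavoidable, because strong intra-cluster edges can sustain unwanted attractors (Section VII-B). For local stability alone, Proposition 4 never demands more than (4).

Pacemakers have the smaller constant, and their condition can be checked cluster by cluster. However, they require the cluster frequencies, whereas the feedback does not.

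The even indices in Lemma 7 need not all be zero. The mean phase may then settle at a constant offset from its cluster, and the input tends to a nonzero constant. If $\|u(0)\|_\infty\le7\pi/8$ in Theorem 10, all indices vanish and the input tends to zero. Centering once more, after the clusters have nearly synchronized, therefore removes the offset.

## VII. Examples

The following examples are analytical. All natural frequencies are zero.

### A. Sharpness of the Constants

Let $m\ge3$ be odd. Take a cycle on the nodes $1,\dots,2m$ with unit weights. Let $\mathcal C_k=\{k,k+m\}$, and join these two nodes by an edge of small weight $s>0$. Assumption 1 holds, with $d=2+s$ and $d_{\mathrm{inter},k}=2$.

Set $\phi_k=k(\pi-\pi/m)$ and $v_k=v$. The line $\theta_i=\phi_k+(-1)^ix$, $i\in\mathcal C_k$, is invariant for (15), and on it
$$
\dot x=(v_*\cos x-v)\sin x,\qquad v_*:=4\cos(\pi/m)-2s. \tag{17}
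$$
For $0<v<v_*$, there is a nonsynchronized equilibrium at $x_*=\arccos(v/v_*)$.

The full Jacobian at $x=0$ is $-vI+\cos(\pi/m)L_{\mathrm c}-sL_{\mathrm p}$, where $L_{\mathrm c}$ and $L_{\mathrm p}$ are the unweighted Laplacians of the cycle and of the pairs. The largest eigenvalue of $L_{\mathrm c}$ is simple, with the alternating eigenvector. Hence, for small $s$ and $v=v_*$, the Jacobian has a zero eigenvalue along the line, and all its other eigenvalues are negative.

For $v$ slightly below $v_*$, those other eigenvalues remain negative at $x_*$. The eigenvalue along the line is $-v_*\sin^2x_*<0$. Thus an open set of initial phases fails to synchronize. Since $v_*/d$ can be arbitrarily close to $2$, the constant in Theorem 11 is optimal.

For the feedback system (1) with $g_k=g$, the same line is invariant, and the mean phases on it equal $\phi_k$. So (17) holds with $v=g$, and $\mathcal S_\Pi$ is locally unstable for $g<v_*$. The constant $40$ in Theorem 10 therefore cannot be replaced by a number below $2$.

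### B. Role of the Intra-cluster Weights

Let $\mathcal C_k$ be a ring of six nodes with weight $a$, and fix all other weights and all gains. For the isolated ring, the twisted state with consecutive differences $\pi/3$ is exponentially stable modulo rotation, because all edge cosines equal $1/2$.

In the time scale $at$, the feedback and the other clusters perturb the equations for these differences by at most $2(g_k+d_{\mathrm{inter},k})/a$. Solutions starting near an exponentially stable equilibrium remain near it under sufficiently small bounded perturbations [18, Lemma 9.2]. Hence, for large $a$, an open set of initial phases fails to synchronize, whichever representatives are used. The degree $d$ in (13) thus cannot be replaced by a quantity involving only inter-cluster weights.

### C. Role of Centering

Take a single cluster of size $N\equiv3\pmod4$ with gain $g=1$, and let $h:=\pi/(4N-6)$. For distinct $i,j\ge2$, set
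$$
a_{1j}=a:=\frac{\sin(h/2)}{N\cos(3h/2)},\qquad a_{ij}=\frac{2h}{N-1}.
$$
Since $a\le h/N$, we have $d\le2h$, and so $g/d\ge(2N-3)/\pi$.

Place node $1$ at $\pi/2-h$ and all other nodes at $\pi/2+2h$. These numbers sum to $(N+1)\pi/2$. Subtracting $2\pi$ from $(N+1)/4$ of them gives representatives with mean zero. All nodes then have the same velocity, because $Na\sin3h=\cos h-\cos2h$. We thus obtain a nonsynchronized equilibrium of the error dynamics.

Its Jacobian acts on vectors with zero sum. On those that also vanish at node $1$, it has the eigenvalue
$$
\sin2h-2h-a\cos3h<0 .
$$
On the vector $(N-1,-1,\dots,-1)$, it has the eigenvalue
$$
\frac{\sin2h-(N-1)\sin h}{N}-Na\cos3h<0 .
$$
The equilibrium therefore attracts an open set of error vectors. As $N$ is arbitrarily large, no condition $g_k\ge cd$ with an absolute constant $c$ gives almost global synchronization for arbitrary representatives.

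## VIII. Conclusion

For external equitable partitions with identical frequencies in each cluster, we have proved almost global cluster synchronization under conditions that do not involve the network size. Centered mean-phase feedback achieves it with cluster-wise uniform gains of at least $40d$. Pacemakers achieve it with weights above $2d$, and this constant is optimal. The best constant in Theorem 10 lies between $2$ and $40$ and remains to be determined. Another open problem is to obtain almost global guarantees when only some nodes receive feedback.
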